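\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title[A sharp threshold for the F\"ollmer flow]{The F\"ollmer Flow onto Anisotropic Gaussian Mixtures: A Sharp Threshold for Dimension-Free Lipschitz Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
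Consider a Gaussian mixture whose components share a covariance matrix $\Sigma$ and whose means lie in a Mahalanobis ball of radius $R$. It is the image of the standard Gaussian measure under a $\sqrt{\lmax(\Sigma)}\,e^{R^2/2}$-Lipschitz map, and for scalar $\Sigma$ the F\"ollmer flow provides such a map. We prove that the F\"ollmer flow map obeys a bound $C(R)\sqrt{\lmax(\Sigma)}$ for all these mixtures, in all dimensions, if and only if $R$ is smaller than $j_0=2.4048\ldots$, the first positive zero of the Bessel function $J_0$. More precisely, we determine the worst Lipschitz constant as a function of the condition number $K$ of $\Sigma$, up to factors depending only on $R$. With $\lmax(\Sigma)=1$, it is bounded for $R<j_0$, of order $\sqrt{\log K}$ for $R=j_0$, and of the order of a power of $K$ for $R>j_0$. If the output is measured in the Mahalanobis norm, it grows like a power of $K$ for every $R>0$.
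\end{abstract}

\keywords{Lipschitz transport maps, F\"ollmer flow, Gaussian mixtures, lower bounds, Hardy operators.}

\maketitle

\section{Introduction}

A Lipschitz image of the standard Gaussian measure $\gamma_d$ inherits its Poincar\'e, log-Sobolev and isoperimetric inequalities, at a cost that depends only on the Lipschitz constant. Caffarelli \cite{Caf} showed that the optimal transport map onto a strongly log-concave measure has a dimension-free Lipschitz constant. Kim and Milman \cite{KM} proved the same for a map built from the heat flow. Dai, Gao, Huang, Jiao, Kang and Liu \cite{Dai} realized the latter as the time-one map $X_1$ of an ordinary differential equation on $[0,1]$, the F\"ollmer flow. Up to a change of time, this is the equation solved by deterministic diffusion samplers. The constant $\Lip(X_1)$ therefore matters even when better transport maps exist: it measures how much the exact sampler can amplify an error in its input.

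Let us recall the result for Gaussian mixtures. If $\nu=N(0,\sigma^2\Id)*\mu$ and $\mu$ is supported on a ball of radius $R\sigma$, then
\begin{equation}\label{eq:iso}
\Lip(X_1)\le\sigma e^{R^2/2};
\end{equation}
see \cite[Theorem 2.6]{Dai} and \cite{MS}. The constant cannot be lowered, since no transport map does better for two equally weighted components \cite{Sal}. It remains to ask whether the noise has to be isotropic.

Suppose that the components have a general covariance $\Sigma$ and that their means lie in the ellipsoid $\{y:|\Sigma^{-1/2}y|\le R\}$. The proof of \cite[Theorem 4.2(2)]{Dai} treats such a target by whitening it, applying \eqref{eq:iso} with $\sigma=1$, and multiplying by $\Sigma^{1/2}$. This gives a transport map $T$ with
\begin{equation}\label{eq:white}
\Lip(T)\le\sqrt{\lmax(\Sigma)}\,e^{R^2/2},\qquad \Lip(\Sigma^{-1/2}T)\le e^{R^2/2}.
\end{equation}
The F\"ollmer flow does not commute with general linear maps, so $T$ need not be the F\"ollmer map of the target. Does that map satisfy \eqref{eq:white}, perhaps with a larger function of $R$?

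In this work, we answer this question for every $R$. A bound of the first kind holds exactly when $R<j_0$, where $j_0$ is the first positive zero of $J_0$ (Theorem \ref{thm:main}). A bound of the second kind holds for no $R>0$ (Theorem \ref{thm:maha}). In both cases we find the exact order of growth in the condition number of $\Sigma$. The reason for the growth is that the flow resolves the eigendirections of $\Sigma$ one after another. A perturbation that has been amplified in one direction can be passed to the next and amplified again. At $R=j_0$ the largest possible gain balances the decay of the eigenvalues.

For $R>j_0$ we also show that the worst case is exponential in the dimension, and that polynomial growth occurs along the finite-dimensional projections of a single Brownian motion with a random drift. These lower bounds concern the supremum over initial points. At typical initial points, the Jacobian admits a dimension-free bound for every $R$.

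\subsection{Related work}
The closest results are \eqref{eq:iso}, due to Mikulincer and Shenfeld \cite{MS} and to Dai et al.\ \cite{Dai}, and the matching lower bound of Salmona et al.\ \cite{Sal}. From \cite{MSB,MS,Dai} we take the representation of the Jacobian of the velocity field by a conditional covariance. Lipschitz estimates for other classes of targets appear in \cite{Nee,FMS,BP,Ste}. Iske and Sch\"onlieb \cite{IS} prove that the score is Lipschitz on finite time intervals for a fixed mixture with general $\Sigma$. The Mahalanobis radius is also the natural parameter in the log-Sobolev theorem of Chen, Chewi and Niles-Weed \cite{CCN}, because it controls the chi-square divergences between components. Tanana \cite{Tan} used non-commuting matrices to show that the heat-flow map can differ from the optimal transport map. We know of no earlier determination of the dependence of $\Lip(X_1)$ on $\Sigma$ at a fixed Mahalanobis radius.

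The bound \eqref{eq:iso} is proved by integrating the largest eigenvalue of the Jacobian of the velocity field. We replace that step by a quadratic Lyapunov function that solves a Riccati equation, an idea from the theory of absolute stability \cite{Zam,Wil}. For the lower bounds, we construct mixtures along whose flow this Lyapunov function grows at the largest rate allowed.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\op}$ for the operator norm, and $e_i$ for the coordinate vectors. The extreme eigenvalues of $\Sigma$ are $\lmax$ and $\lmin$. We put $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. The relation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $R$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Throughout,
\[
c:=\frac{R^2}{4},\qquad m(\xi):=\frac1{1+e^{-\xi}},\qquad\text{so that}\quad m'=m(1-m),\quad e^{\xi}=\frac{m}{1-m}.
\]

\section{Main results}

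We first specify the targets and the flow.

\begin{assumption}\label{ass}
The measure $\nu$ is the law of $Y=\Sigma^{1/2}(G+Z)$. Here $\Sigma$ is a positive definite $d\times d$ matrix, $G\sim\gamma_d$ and $Z\sim\rho$ are independent, and $\rho$ is supported on $\{|z|\le R\}$, with $R>0$.
\end{assumption}

Translating $\nu$ only translates $X_1$, so centering the ball at the origin is no restriction.

\begin{definition}[\cite{Dai}]
Let $q_t$ be the density of $tY+\sqrt{1-t^2}\,G'$, where $G'\sim\gamma_d$ is independent of $Y$. The F\"ollmer flow of $\nu$ is the solution of
\[
\frac{\dd X_t}{\dd t}=V(t,X_t),\quad X_0=x,\qquad V(t,x):=\frac{x+\nabla\log q_t(x)}{t},\quad V(0,x):=\E Y.
\]
\end{definition}

Under Assumption \ref{ass}, the map $x\mapsto X_1(x)$ is smooth and pushes $\gamma_d$ forward to $\nu$; see Section \ref{sec:flow}.

\begin{definition}
For $K\ge1$, set
\[
\mathcal L(R,K):=\sup\frac{\Lip(X_1)}{\sqrt{\lmax}},\qquad \mathcal M(R,K):=\sup\Lip(\Sigma^{-1/2}X_1).
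\]
Both suprema run over all dimensions and all targets satisfying Assumption \ref{ass} with $\lmax/\lmin\le K$.
\end{definition}

One exponent governs both quantities. To define it, let
\begin{equation}\label{eq:AB}
A:=\sqrt m\,e^{cm},\qquad B:=c\sqrt m\,(1-m)\,e^{-cm},
\end{equation}
and, for $\alpha>0$, consider the weighted Hardy operator on $L^2(\R)$ given by
\[
H_{R,\alpha}\varphi(\xi):=\int_{-\infty}^{\xi}e^{-\alpha(\xi-\zeta)}A(\xi)B(\zeta)\varphi(\zeta)\,\dd\zeta .
\]

\begin{proposition}[The exponent]\label{prop:alpha}
For every $R>0$ there is a unique $\alpha(R)>0$ with $\|H_{R,\alpha(R)}\|_{\op}=1$. The function $\alpha$ is continuous and strictly increasing, and
\[
\alpha(j_0)=\frac12,\qquad \alpha(R)\sim\frac{R^4}{64}\quad(R\to0),\qquad \alpha(R)\sim\frac{R^2}{8}\quad(R\to\infty).
\]
\end{proposition}

\begin{theorem}[Sharp threshold]\label{thm:main}
For $R>0$ and $K\ge2$,
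\[
\mathcal L(R,K)\asymp
\begin{cases}
1&\text{if }R<j_0,\\
\sqrt{\log K}&\text{if }R=j_0,\\
K^{\alpha(R)-1/2}&\text{if }R>j_0.
\end{cases}
\]
In particular, a bound $\Lip(X_1)\le C(R)\sqrt{\lmax}$ holds for all targets satisfying Assumption \ref{ass} if and only if $R<j_0$.
\end{theorem}

\begin{theorem}[Mahalanobis norm]\label{thm:maha}
For $R>0$ and $K\ge2$, we have $\mathcal M(R,K)\asymp K^{\alpha(R)}$.
\end{theorem}

In both theorems, finite mixtures in dimension $O(\log^2K)$ suffice for the lower bounds.

\begin{remark}
The density $q_1$ of $\nu$ satisfies
\[
(1-R^2)\Sigma^{-1}\preceq-\nabla^2\log q_1\preceq\Sigma^{-1}.
\]
For $R<1$, boundedness of $\mathcal L$ thus follows from the strongly log-concave estimate \cite[Theorem 2.5(i)]{Dai}. Theorem \ref{thm:main} shows that boundedness persists in a range where the target can be multimodal. On the other hand, Theorem \ref{thm:maha} shows that the log-concave estimate has no analogue in the Mahalanobis norm, even when the Hessian is pinched between $(1-\varepsilon)\Sigma^{-1}$ and $\Sigma^{-1}$ for an arbitrarily small fixed $\varepsilon>0$.
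\end{remark}

\begin{remark}
The density of $\nu$ with respect to $N(0,\Sigma)$ is $\int\exp(\langle\Sigma^{-1/2}y,z\rangle-|z|^2/2)\rho(\dd z)$. Its logarithm is $R$-Lipschitz for the norm $|\Sigma^{-1/2}y|$. Dimension-free bounds on $X_1$ are known for perturbations that are log-Lipschitz in the Euclidean norm \cite{FMS,BP}. By Theorem \ref{thm:main}, no bound $C(R)\sqrt{\lmax}$ holds for perturbations that are $R$-log-Lipschitz in the Mahalanobis norm once $R\ge j_0$.
\end{remark}

\section{The F\"ollmer flow and its linearization}\label{sec:flow}

We reduce the study of $\nabla X_1$ to a control problem, and then show that the controls can be realized by mixtures. The flow commutes with rotations, so we take $\Sigma=\mathrm{diag}(\lambda_i)$.

\subsection{The linearized flow}
Put $S_t=(1-t^2)\Id+t^2\Sigma$ and $M_t=t^2\Sigma S_t^{-1}$. Then $q_t$ is the density of $S_t^{1/2}(G+M_t^{1/2}Z)$. Given $G+M_t^{1/2}Z=y$, the vector $Z$ has law
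\begin{equation}\label{eq:post}
\rho_{t,y}(\dd z)\propto\exp\Big(\langle M_t^{1/2}y,z\rangle-\tfrac12\langle M_tz,z\rangle\Big)\rho(\dd z).
\end{equation}
Let $\bar z(t,y)$ be its mean. Differentiating $q_t$ gives
\[
V(t,x)=t(\Sigma-\Id)S_t^{-1}x+\Sigma^{1/2}S_t^{-1}\bar z(t,S_t^{-1/2}x).
\]
This field is smooth on $[0,1]\times\R^d$ and has a bounded spatial derivative. The flow is therefore well posed. Since $\partial_tq_t+\nabla\cdot(q_tV)=0$, it carries $\gamma_d$ to $q_t$.

We have $\frac{\dd}{\dd t}M_t^{1/2}=\Sigma^{1/2}S_t^{-3/2}$. Hence $U_t:=S_t^{-1/2}X_t$ solves
\begin{equation}\label{eq:U}
\frac{\dd U_t}{\dd t}=\frac{\dd M_t^{1/2}}{\dd t}\,\bar z(t,U_t),\qquad U_0=x,\qquad U_1=\Sigma^{-1/2}X_1 .
\end{equation}
The diagonal entries of $M_t^{1/2}$ increase from $0$ to $1$, so each coordinate of $U_t-x$ is at most $R$ in absolute value.

Now change time and define
\[
\tau:=\log\frac{\lmax t^2}{1-t^2}\in\R,\qquad \ell_i:=\log\frac{\lmax}{\lambda_i},\qquad m_i:=m(\tau-\ell_i).
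\]
Then $M_t=\mathrm{diag}(m_i)$. A dot denotes $\dd/\dd\tau$. Fix $x$ and a unit vector $\mathbf e$, and let $u=\nabla U_t(x)\mathbf e$. Let $\Gamma(\tau)$ be the covariance matrix of $\rho_{t,U_t(x)}$, so that $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le R^2$. Differentiating \eqref{eq:U} in $x$ yields
\begin{equation}\label{eq:lin}
\dot u_i=\tfrac12\sqrt{m_i}\,(1-m_i)(\Gamma w)_i,\qquad w_i:=\sqrt{m_i}\,u_i,\qquad u(-\infty)=\mathbf e.
\end{equation}
The quantities to be estimated are
\begin{equation}\label{eq:end}
|\Sigma^{-1/2}\nabla X_1(x)\mathbf e|^2=\sum_iu_i(\infty)^2,\qquad
\frac{|\nabla X_1(x)\mathbf e|^2}{\lmax}=\sum_ie^{-\ell_i}u_i(\infty)^2 .
\end{equation}
The second is the terminal value of the function $F$ below, whose derivative follows from \eqref{eq:lin}:
\begin{equation}\label{eq:F}
F:=\sum_i(e^{-\ell_i}+e^{-\tau})u_i^2=e^{-\tau}\sum_i\frac{u_i^2}{1-m_i},\qquad
\dot F=e^{-\tau}\big(\langle\Gamma w,w\rangle-|u|^2\big).
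\end{equation}

\begin{remark}
The largest-eigenvalue argument amounts to $\dot F\le F\max_i(1-m_i)(R^2m_i-1)$. If $R>1$ and the $\ell_i$ fill $[0,\log K]$ densely, this rate stays above a positive constant for a time of about $\log K$. That argument therefore cannot give a dimension-free bound for any $R>1$. It ignores the cost of turning $u$ toward the coordinates that are currently expanding.
\end{remark}

To account for this cost, define $v$ and $p$ by
\begin{equation}\label{eq:vp}
\Gamma w=2c\,(w+v),\qquad p_i:=e^{-cm_i}u_i .
\end{equation}
Since $0\preceq\Gamma\preceq4c\,\Id$, we have $|v|\le|w|$. With $A$ and $B$ from \eqref{eq:AB}, equation \eqref{eq:lin} becomes
\begin{equation}\label{eq:control}
\dot p_i=B(\tau-\ell_i)\,v_i,\qquad w_i=A(\tau-\ell_i)\,p_i,\qquad |v|\le|w| .
\end{equation}
The coordinates now interact only through the last inequality. For a coordinate that starts at zero, $H_{R,\alpha}$ is, up to a shift, the operator taking $e^{-\alpha\tau}v_i$ to $e^{-\alpha\tau}w_i$. This explains the definition of $\alpha(R)$.

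\subsection{Mixtures with a prescribed covariance path}
We now show that any piecewise continuous rank-one path $\Gamma$ of trace at most $R^2$ can be approximated along a trajectory. Two additional coordinates act as a clock.

Let $I\subset\{1,\dots,d\}$, and let $a,b\notin I$ be indices with $\lambda_a\ne\lambda_b$. Call a measure \emph{$I$-symmetric} if it is invariant under the simultaneous change of sign of all coordinates in $I$. Set
\[
\omega(\tau):=\frac{\sqrt{m_a}\,e_a+\sqrt{m_b}\,e_b}{\sqrt{m_a+m_b}} .
\]
Given a piecewise continuous path $z:\R\to\R^I$ with $|z|\le R$, let $\rho_n$ give equal weights to the points
\begin{equation}\label{eq:atoms}
\pm\sqrt{1-n^{-2}}\;z(j/n)+\frac Rn\,\omega(j/n),\qquad j\in\mathbb Z,\quad |j|\le n^2 .
\end{equation}
This measure is $I$-symmetric and supported on the ball of radius $R$.

\begin{proposition}[Realization]\label{prop:real}
Let $u$ solve \eqref{eq:lin} with $\Gamma=zz^\top$ and $\mathbf e\in\R^I$, and let $\varepsilon>0$. For all sufficiently large $n$, the flow with $\rho=\rho_n$ satisfies
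\begin{equation}\label{eq:real}
\limsup_{s\to\infty}\big|\Sigma^{-1/2}\nabla X_1(se_a+se_b)\,\mathbf e-u(\infty)\big|\le\varepsilon .
\end{equation}
For the same $n$, \eqref{eq:real} holds for every $\rho=\theta\rho_n+(1-\theta)\rho'$, where $0<\theta\le1$ and $\rho'$ is an $I$-symmetric probability measure on $\{y:|y|\le R,\ y_a=y_b=0\}$.
\end{proposition}

\begin{proof}
If the $I$-coordinates of $y$ vanish, then $\rho_{t,y}$ is $I$-symmetric, so the $I$-coordinates of $\bar z(t,y)$ vanish too. By uniqueness in \eqref{eq:U}, the $I$-coordinates of the trajectory from $x=se_a+se_b$ remain zero. Along it the conditional covariance is block diagonal with respect to $I$ and its complement. The derivative in direction $\mathbf e$ thus stays in $\R^I$ and is driven by the $I$-block $\Gamma_I$, which is a conditional second moment matrix.

Fix $\tau$ with $|\tau|\le n$. Since $U_t-x$ is bounded, the exponent in \eqref{eq:post} at the $j$th pair of points \eqref{eq:atoms} equals
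\[
\frac{sR}{n}\sqrt{m_a+m_b}\;\langle\omega(\tau),\omega(j/n)\rangle+O(1)\qquad(s\to\infty).
\]
On the support of $\rho'$ the exponent is $O(1)$, uniformly. The vector $\omega$ lies in the open positive quadrant, and its polar angle is strictly monotone, because
\[
\frac{m_a}{m_b}=\frac{e^{\tau}+e^{\ell_b}}{e^{\tau}+e^{\ell_a}}
\]
is strictly monotone. As $s\to\infty$, the conditional law therefore concentrates on the pairs with $|j/n-\tau|\le1/n$. Hence
\[
\limsup_{s\to\infty}\|\Gamma_I(\tau)-zz^\top(\tau)\|_{\op}\le\max_{|j/n-\tau|\le1/n}\big\|(1-n^{-2})zz^\top(j/n)-zz^\top(\tau)\big\|_{\op}.
\]
The right side does not involve $\theta$ or $\rho'$. It tends to zero as $n\to\infty$ at every continuity point of $z$.

The function $W(\tau)=\max_i\sqrt{m_i}(1-m_i)$ is integrable on $\R$, and both covariance paths have norm at most $R^2$. By Gr\"onwall's inequality, the corresponding solutions of \eqref{eq:lin} differ by at most
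\[
C(R,\Sigma)\int_\R W\,\|\Gamma_I-zz^\top\|_{\op}\,\dd\tau .
\]
Apply the reverse Fatou lemma as $s\to\infty$, and then dominated convergence as $n\to\infty$.
\end{proof}

\section{Applications}

\subsection{A fixed infinite-dimensional target}
The growth in Theorems \ref{thm:main} and \ref{thm:maha} does not require a specially chosen covariance. It occurs for all polynomially decaying spectra, and along the projections of one measure.

\begin{theorem}[Prescribed spectrum]\label{thm:spectrum}
Let $R>0$, and let $\lambda_1\ge\lambda_2\ge\cdots>0$ satisfy $\lambda_i\to0$ and $\lambda_{i+1}/\lambda_i\to1$. There is a random sequence $Z$ with $\sum_iZ_i^2\le R^2$ that has the following property. Let the $G_i$ be independent standard Gaussian variables, independent of $Z$, and let $X_1^{(d)}$ be the F\"ollmer map of the law of $(\sqrt{\lambda_i}(G_i+Z_i))_{i\le d}$. With $\Sigma_d=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $K_d=\lambda_1/\lambda_d$, as $d\to\infty$,
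\[
\Lip\big(X_1^{(d)}\big)=K_d^{(\alpha(R)-1/2)_++o(1)},\qquad
\Lip\big(\Sigma_d^{-1/2}X_1^{(d)}\big)=K_d^{\alpha(R)+o(1)}.
\]
\end{theorem}

For example, take $\lambda_i=((i-\frac12)\pi)^{-2}$. The targets are then the Karhunen--Lo\`eve projections of a Brownian motion on $[0,1]$ plus an independent random path $\eta$ with $\eta(0)=0$ and $\int_0^1\eta'(t)^2\dd t\le R^2$. If $R<j_0$, the F\"ollmer maps are uniformly Lipschitz for every law of $\eta$. If $R>j_0$, there is a law of $\eta$ for which their Lipschitz constants are $d^{2\alpha(R)-1+o(1)}$.

\subsection{Growth in the dimension}
Let $\mathcal D(R,d)$ be the supremum of $\Lip(X_1)/\sqrt{\lmax}$ over all targets on $\R^d$ that satisfy Assumption \ref{ass}, with no restriction on the condition number. For large $R$, nearly the whole factor $e^{R^2/2}$ in \eqref{eq:iso} can be incurred once per coordinate.

\begin{theorem}[Exponential growth]\label{thm:dim}
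We always have $\mathcal D(R,d)\le e^{dR^2/2}$. Moreover:
\begin{itemize}
\item[(i)] if $R>j_0$, then $\liminf_{d\to\infty}d^{-1}\log\mathcal D(R,d)>0$;
\item[(ii)] if $R\ge2$ and $d\ge3$, then $\mathcal D(R,d)\ge\big(e^{R^2/2}/(120R)\big)^{d-3}$.
\end{itemize}
\end{theorem}

\subsection{Typical initial points}
Our examples use initial points far from the origin. The next estimate shows that large Jacobians are necessarily confined to sets of small Gaussian measure.

\begin{theorem}[Averaged bound]\label{thm:typ}
Under Assumption \ref{ass},
\[
\int_{\R^d}\log_+\frac{\|\nabla X_1(x)\|_{\op}}{\sqrt{\lmax}}\,\gamma_d(\dd x)\le\frac{R^2}{2}.
\]
\end{theorem}

\section{Conclusion}
We have determined how far the dimension-free Lipschitz estimate for Gaussian mixtures extends to a general common covariance. For the F\"ollmer flow itself, it extends precisely to Mahalanobis radii below $j_0$. Above that radius, whitening the target improves the worst-case Lipschitz constant by a power of the condition number. We have not identified the best constant $C(R)$ for $R<j_0$, or the exact exponential rate of $\mathcal D(R,d)$ for a fixed $R>j_0$. It would also be interesting to know which moments of $\|\nabla X_1\|_{\op}$ admit dimension-free bounds above the threshold.

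\appendix

\section{Proof of Proposition \ref{prop:alpha}}

Set $f(\xi)=e^{2\alpha\xi}B(\xi)^2$ and $g(\xi)=e^{-2\alpha\xi}A(\xi)^2$. On $\{\zeta<\xi\}$, the kernel of $H=H_{R,\alpha}$ is
\begin{equation}\label{eq:kernel}
\sqrt{g(\xi)f(\zeta)}=c\,e^{-\alpha(\xi-\zeta)}\sqrt{m(\xi)m(\zeta)}\,(1-m(\zeta))\,e^{c(m(\xi)-m(\zeta))}.
\end{equation}

\subsection{Well-definedness of the exponent}
Note that $\int_\R m(1-m)^2=1/2$. For every $s\in\R$,
\begin{equation}\label{eq:norm}
\frac{c^2m(s)}{2\alpha}\int_{-\infty}^se^{2\alpha(\zeta-s)}m(\zeta)(1-m(\zeta))^2\,\dd\zeta\le\|H\|_{\op}^2\le\frac{c^2e^{2c}}{4\alpha}.
\end{equation}
The upper bound estimates the Hilbert--Schmidt norm. The lower bound follows from Muckenhoupt's test \cite{Muc}: applying $H$ to $\sqrt f\,\mathbf 1_{(-\infty,s)}$ gives $\|H\|_{\op}^2\ge\int_{-\infty}^sf\cdot\int_s^\infty g$.

Thus $H$ is compact, and by dominated convergence it depends continuously on $(R,\alpha)$ in Hilbert--Schmidt norm. Its kernel is nonnegative, so there are nonnegative unit vectors $\varphi,\psi\in L^2(\R)$ with
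\begin{equation}\label{eq:sing}
H\varphi=\|H\|_{\op}\psi,\qquad H^*\psi=\|H\|_{\op}\varphi .
\end{equation}
The kernel \eqref{eq:kernel} is strictly increasing in $R$ and strictly decreasing in $\alpha$. Testing a larger kernel on $\varphi$ and $\psi$ shows that the norm has the same two properties. By \eqref{eq:norm}, the norm tends to $\infty$ as $\alpha\to0$ and to $0$ as $\alpha\to\infty$. Hence $\alpha(R)$ exists, is unique, and is continuous and strictly increasing.

\subsection{The critical radius}
Let $\alpha=1/2$, and use $m\in(0,1)$ as the variable. Then
\[
f\,\dd\xi=c^2m\,e^{-2cm}\,\dd m,\qquad g\,\dd\xi=\frac{e^{2cm}}{m}\,\dd m .
\]
Put $y=R\sqrt m$, so that $y^2=4cm$ and $\dd y/\dd m=2c/y$, and define
\[
P_0=cm\,e^{-cm}J_2(y),\qquad Q_0=e^{cm}J_0(y).
\]
The identities $J_0'=-J_1$, $(y^2J_2)'=y^2J_1$ and $J_0+J_2=2J_1/y$ give
\[
\frac{\dd P_0}{\dd m}=c^2m\,e^{-cm}J_0(y),\qquad \frac{\dd Q_0}{\dd m}=-c\,e^{cm}J_2(y).
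\]
In the variable $\xi$, these equations read $P_0'=fQ_0$ and $Q_0'=-gP_0$.

Now let $R=j_0$. Then $Q_0$ is positive for $m<1$ and vanishes at $m=1$. The function $P_0$ vanishes at $m=0$ and is strictly increasing. The positive functions $\varphi_0=\sqrt fQ_0$ and $\psi_0=\sqrt gP_0$ have squared norms $\int_0^1c^2mJ_0(y)^2\dd m$ and $\int_0^1c^2mJ_2(y)^2\dd m$, which are finite. Integrating the two equations gives $H\varphi_0=\psi_0$ and $H^*\psi_0=\varphi_0$.

So $\varphi_0$ is an eigenfunction of $H^*H$ with eigenvalue $1$. It is not orthogonal to the nonnegative top eigenfunction $\varphi$. Therefore $\|H\|_{\op}=1$, that is, $\alpha(j_0)=1/2$.

\subsection{Asymptotics}
The upper bound in \eqref{eq:norm} gives $\alpha(R)\le c^2e^{2c}/4$. In the lower bound, let $R\to0$ and then $s\to\infty$. Together these yield $\alpha(R)\sim c^2/4=R^4/64$.

For $\zeta<\xi$ we have $m(\xi)\le e^{\xi-\zeta}m(\zeta)$. As $m(1-m)\le1/4$, the kernel is at most
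\[
\tfrac c4\exp\big(-(\alpha-\tfrac12-\tfrac c4)(\xi-\zeta)\big).
\]
Young's convolution inequality gives $\alpha(R)\le(1+c)/2$.

Conversely, fix $\delta\in(0,1)$, and put $b=m(-\delta)^2$ and $\alpha=(2-\delta)cb$. For $-\delta<\zeta<\xi<\delta$, the kernel is at least $cb\,e^{-(1-\delta)cb(\xi-\zeta)}$. Testing on the indicator of $[-\delta,\delta]$ gives $\liminf_{c\to\infty}\|H\|_{\op}\ge1/(1-\delta)>1$. Hence $\alpha(R)>(2-\delta)cb$ for large $R$. Letting $\delta\to0$ proves $\alpha(R)\sim c/2=R^2/8$. \qed

\section{Proof of Theorem \ref{thm:main} and Theorem \ref{thm:maha}}

From now on, $\alpha=\alpha(R)$. Both the upper and the lower bounds are built from the extremal functions of $H$.

\subsection{The extremal pair}

\begin{lemma}\label{lem:PQ}
There are smooth positive functions $P,Q$ on $\R$ such that
\begin{equation}\label{eq:PQ}
P'=fQ,\qquad Q'=-gP,\qquad P\asymp m^{1+2\alpha},\qquad Q\asymp(1-m)^{2\alpha}.
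\end{equation}
The functions $r:=e^{2\alpha\xi}Q/P$ and $\Pi:=PQ$ satisfy
\begin{gather}
r'=2\alpha r-A^2-B^2r^2,\qquad r\gtrsim1,\label{eq:r}\\
\Pi'=fQ^2-gP^2,\qquad |\Pi'|+|\Pi''|\lesssim\Pi,\qquad e^{2\alpha\xi}\,\Pi\lesssim m.\label{eq:Pi}
\end{gather}
\end{lemma}

\begin{proof}
With $\varphi,\psi$ from \eqref{eq:sing}, put
\[
P(\xi)=\int_{-\infty}^\xi\sqrt f\,\varphi,\qquad Q(\xi)=\int_\xi^\infty\sqrt g\,\psi .
\]
Then $\psi=\sqrt gP$ and $\varphi=\sqrt fQ$. This gives the differential equations and smoothness. The function $Q$ is nonnegative, nonincreasing and not identically zero, so it is positive near $-\infty$. Hence $P>0$ everywhere, and then $Q>0$ everywhere. By Cauchy--Schwarz, $P\lesssim e^{\alpha\xi}$ and $Q\lesssim e^{-\alpha\xi}$.

On $\xi\ge0$ we have $f\asymp e^{(2\alpha-2)\xi}$ and $g\asymp e^{-2\alpha\xi}$. For $0\le b\le\alpha$, the equations and $Q(\infty)=0$ show that, on this half-line,
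\[
P\lesssim e^{b\xi}\ \Longrightarrow\ Q\lesssim e^{(b-2\alpha)\xi}\ \Longrightarrow\ P'\lesssim e^{(b-2)\xi}\ \Longrightarrow\ P\lesssim e^{(b-1)_+\xi}.
\]
Starting from $b=\alpha$, we reach $b=0$ in finitely many steps. Since $P$ increases, $P\asymp1$ there, and hence $Q\asymp e^{-2\alpha\xi}$.

On $\xi\le0$ we have $f\asymp e^{(2\alpha+1)\xi}$ and $g\asymp e^{(1-2\alpha)\xi}$. Using $P(-\infty)=0$, we get
\[
Q\lesssim e^{-b\xi}\ \Longrightarrow\ P\lesssim e^{(2\alpha+1-b)\xi}\ \Longrightarrow\ -Q'\lesssim e^{(2-b)\xi}\ \Longrightarrow\ Q\lesssim e^{-(b-1)_+\xi}.
\]
Thus $Q\asymp1$ and $P\asymp e^{(2\alpha+1)\xi}$ there. This proves \eqref{eq:PQ}.

The formulas for $r'$ and $\Pi'$ follow by differentiation. Since $e^\xi=m/(1-m)$, \eqref{eq:PQ} gives
\[
r\asymp\frac1m,\qquad e^{2\alpha\xi}\Pi\asymp m^{1+4\alpha},\qquad \frac{P'}{P}\asymp(1-m)^2,\qquad -\frac{Q'}{Q}\asymp m^2 .
\]
In particular, $fQ^2+gP^2\lesssim\Pi$. The functions $f,g,P,Q$ all have bounded logarithmic derivatives, so the bounds on $\Pi'$ and $\Pi''$ follow.
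\end{proof}

\subsection{Upper bounds}

\begin{lemma}\label{lem:upper}
Suppose that all $\ell_i$ lie in $[0,L]$. Every solution of \eqref{eq:control} with $|p(-\infty)|=1$ satisfies
\[
|p(\tau)|\lesssim e^{\alpha\min(\tau,L)}\qquad(\tau\ge0).
\]
\end{lemma}

\begin{proof}
We have $|v|\le|w|\le e^c|p|$. Also $\max_iB(\tau-\ell_i)$ is at most $ce^{\tau/2}$ for $\tau\le0$, and at most $ce^{-(\tau-L)}$ for $\tau\ge L$. Gr\"onwall's inequality gives $|p(0)|\lesssim1$, and $|p(\tau)|\lesssim|p(L)|$ for $\tau\ge L$.

For $0\le\tau\le L$, write $A_i,B_i,r_i$ for the values of $A,B,r$ at $\tau-\ell_i$. The weights $r_i$ can be very large at time $0$, so we subtract the initial value and set
\[
\tilde p=p-p(0),\qquad \tilde w_i=A_i\tilde p_i,\qquad E=\sum_ir_i\tilde p_i^2 .
\]
Then $E(0)=0$, and \eqref{eq:r} gives
\[
\dot E=2\alpha E+|v|^2-|\tilde w|^2-\sum_i(v_i-B_ir_i\tilde p_i)^2\le2\alpha E+|w|^2-|\tilde w|^2 .
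\]
Since $|w-\tilde w|\le e^c|p(0)|\lesssim1$ and $|\tilde w|\lesssim|\tilde p|\lesssim\sqrt E$, we have $|w|^2-|\tilde w|^2\lesssim\sqrt{1+E}$. Therefore
\[
\frac{\dd}{\dd\tau}\sqrt{1+E}\le\alpha\sqrt{1+E}+C(R).
\]
As $\alpha>0$, it follows that $|p|\lesssim\sqrt{1+E}\lesssim e^{\alpha\tau}$ on $[0,L]$.
\end{proof}

Take $L=\log K$. Since $|w|\le|u|\le e^c|p|$, Lemma \ref{lem:upper} and \eqref{eq:end} give
\begin{equation}\label{eq:upM}
\mathcal M(R,K)\lesssim K^\alpha .
\end{equation}
By \eqref{eq:F}, we have $F(0)\lesssim1$, and $\dot F\lesssim e^{-\tau+2\alpha\min(\tau,L)}$ for $\tau\ge0$. Hence
\begin{equation}\label{eq:upL}
\mathcal L(R,K)^2\lesssim1+\int_0^Le^{(2\alpha-1)\ell}\,\dd\ell+e^{(2\alpha-1)L}\lesssim1+\int_0^Le^{(2\alpha-1)\ell}\,\dd\ell .
\end{equation}

\subsection{Lower bounds}
We let each coordinate follow a translate of $P$. One further coordinate carries the initial perturbation.

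\begin{lemma}\label{lem:lower}
There is $C_0=C_0(R)$ with the following property. Let $0=\ell_0\le\ell_1\le\dots\le\ell_k=L$, with all gaps at most $h\le1$. There is a continuous path $z:\R\to\R^{k+1}$ with $|z|\le R$ such that the solution of \eqref{eq:lin} with $\Gamma=zz^\top$ and $\mathbf e=e_0$ satisfies
\begin{equation}\label{eq:lower}
\sum_{i=0}^ke^{-\beta\ell_i}u_i(\infty)^2\gtrsim1+\int_0^Le^{(2\alpha-\beta-C_0h)\ell}\,\dd\ell\qquad\text{for }\beta\in\{0,1\}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Pi}, $\log\Pi$ is Lipschitz and $|\Pi''|\lesssim\Pi$. We can thus choose $C_0$ so that
\begin{equation}\label{eq:shift}
\Pi'(\zeta)\le\Pi'(\xi)+C_0h\,\Pi(\xi)\qquad\text{whenever }|\xi-\zeta|\le h\le1 .
\end{equation}
For a constant $\delta>0$ to be fixed, define $p_0\equiv1$ and, for $1\le i\le k$,
\[
\mu_i=\int_{\ell_{i-1}}^{\ell_i}e^{-C_0h\ell}\,\dd\ell,\qquad p_i(\tau)=\delta\sqrt{\mu_i}\,e^{\alpha\ell_i}P(\tau-\ell_i).
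\]
Then $p(-\infty)=e_0$. Define $v$ and $w$ by the two equations in \eqref{eq:control}. We must check the constraint.

We have $v_0=0$ and $w_0^2\ge m(\tau)$. For $i\ge1$, \eqref{eq:PQ} gives
\[
v_i^2-w_i^2=\delta^2\mu_ie^{2\alpha\tau}(fQ^2-gP^2)(\tau-\ell_i)=\delta^2\mu_ie^{2\alpha\tau}\,\Pi'(\tau-\ell_i).
\]
By \eqref{eq:shift},
\[
\sum_{i=1}^k\mu_i\Pi'(\tau-\ell_i)\le\int_0^Le^{-C_0h\ell}\,(\Pi'+C_0h\Pi)(\tau-\ell)\,\dd\ell
=\Pi(\tau)-e^{-C_0hL}\Pi(\tau-L)\le\Pi(\tau).
\]
Consequently,
\[
|v|^2-|w|^2\le\delta^2e^{2\alpha\tau}\Pi(\tau)-m(\tau).
\]
By \eqref{eq:Pi}, we can fix $\delta$, depending only on $R$, so that the right side is negative for every $\tau$.

The strict inequality $|v|<|w|$ is equivalent to $|w+v|^2<2\langle w+v,w\rangle$. Hence
\[
z:=\sqrt{\frac{2c}{\langle w+v,w\rangle}}\;(w+v)
\]
is well defined and continuous, and $|z|^2\le4c=R^2$. Moreover, $zz^\top w=2c(w+v)$, which is \eqref{eq:vp}. So $u_i=e^{cm_i}p_i$ solves \eqref{eq:lin} with $\Gamma=zz^\top$.

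Finally, $u_0(\infty)=e^c$, and $u_i(\infty)^2\asymp\mu_ie^{2\alpha\ell_i}$ for $i\ge1$. Since the gaps are at most $1$, summing gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:maha}]
Let $L=\log K$, $k=\lceil L+L^2\rceil$, $h=L/k$ and $\ell_i=ih$. Then $h\le1$ and $hL\le1$. Let $\Sigma$ have the eigenvalues $e^{-\ell_0},\dots,e^{-\ell_k}$, together with two more, $\lambda_a=1$ and $\lambda_b=1/K$. Its dimension is $k+3$ and its condition number is $K$.

Apply Proposition \ref{prop:real} to the path from Lemma \ref{lem:lower}, with $\varepsilon$ small. By \eqref{eq:end},
\[
\mathcal M(R,K)^2\gtrsim1+\int_0^Le^{2\alpha\ell}\,\dd\ell\asymp K^{2\alpha},\qquad
\mathcal L(R,K)^2\gtrsim1+\int_0^Le^{(2\alpha-1)\ell}\,\dd\ell .
\]
These bounds match \eqref{eq:upM} and \eqref{eq:upL}. By Proposition \ref{prop:alpha}, $2\alpha-1$ has the sign of $R-j_0$. Evaluating the last integral gives the three cases of Theorem \ref{thm:main}.
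\end{proof}

\section{Proof of Theorems \ref{thm:spectrum}, \ref{thm:dim} and \ref{thm:typ}}

We begin with a pointwise bound that involves only the diagonal of $\Gamma$.

\begin{lemma}\label{lem:diag}
Under Assumption \ref{ass}, for every $x\in\R^d$,
\[
\|\nabla X_1(x)\|_{\op}^2\le\lmax\exp\Big(\sum_i\int_\R\dot m_i\,\Gamma_{ii}\,\dd\tau\Big).
\]
\end{lemma}

\begin{proof}
Since $\Gamma\succeq0$ and $\dot m_i=m_i(1-m_i)$, Cauchy--Schwarz gives
\[
e^{-\tau}\langle\Gamma w,w\rangle\le e^{-\tau}\Big(\sum_i\sqrt{m_i\Gamma_{ii}}\,|u_i|\Big)^2\le F\sum_i\dot m_i\Gamma_{ii}.
\]
Also $|u|^2\ge F/(1+e^{-\tau})$. By \eqref{eq:F},
\[
\frac{\dd}{\dd\tau}\log\frac{F}{1+e^{-\tau}}\le\sum_i\dot m_i\Gamma_{ii}.
\]
The ratio $F/(1+e^{-\tau})$ tends to $1$ as $\tau\to-\infty$. Integrate and use \eqref{eq:end}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spectrum}}
The upper bounds hold for every admissible $Z$, by Theorems \ref{thm:main} and \ref{thm:maha}. For the lower bounds, put $\ell_i=\log(\lambda_1/\lambda_i)$. These numbers tend to infinity and their gaps tend to zero. Let $d_k$ be the least index with $\ell_{d_k}\ge k$.

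For $k$ larger than some $k_0$, the interval $(d_{k-1},d_k]$ contains two even indices $a_k,b_k$ with different eigenvalues. Let $I_k$ be the set of odd indices between $d_{\lfloor\sqrt k\rfloor}$ and $d_k$. The numbers $(\ell_i)_{i\in I_k}$ start at $o(k)$, end at $k+o(1)$, and have gaps $o(1)$. Increase $k_0$ so that these gaps are at most $1$.

Equation \eqref{eq:lin} is invariant under a common shift of $\tau$ and the $\ell_i$. So Lemma \ref{lem:lower} gives a path in $\R^{I_k}$ whose solution satisfies
\begin{equation}\label{eq:block}
\sum_ie^{-\beta\ell_i}u_i(\infty)^2\ge e^{(2\alpha-\beta)_+k-o(k)},\qquad\beta\in\{0,1\}.
\end{equation}
For $d_k\le d<d_{k+1}$, apply Proposition \ref{prop:real} to this path with the indices $a_k,b_k$, taking for $I$ all odd indices up to $d$. The points \eqref{eq:atoms} do not depend on $d$, apart from padding with zeros. Choose one $n$ that gives \eqref{eq:real} with $\varepsilon=e^{-k}$ for all these finitely many $d$. Call the resulting measure $\rho^{(k)}$, regarded as a measure on sequences.

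Let $Z$ have the law $\sum_{k>k_0}2^{k_0-k}\rho^{(k)}$. Each $\rho^{(k')}$ is invariant under the change of sign of all odd coordinates. If $k'\ne k$, the coordinates $a_k$ and $b_k$ vanish on its support. For $d_k\le d<d_{k+1}$, the law of $(Z_i)_{i\le d}$ thus has the form allowed in the last sentence of Proposition \ref{prop:real}. Since $k\le\log K_d<k+1$, the lower bounds follow from \eqref{eq:block}. \qed

\subsection{Proof of Theorem \ref{thm:dim}}
The upper bound follows from Lemma \ref{lem:diag}, because $\Gamma_{ii}\le R^2$ and $\int_\R\dot m_i\,\dd\tau=1$.

For the lower bounds, let $k=d-3$ and take the eigenvalues $e^{-\ell_i}$ with $\ell_i=ih$, $0\le i\le k$. Add $\lambda_a=1$ and $\lambda_b=1/2$. By Proposition \ref{prop:real},
\[
\mathcal D(R,d)^2\ge\sum_{i=0}^ke^{-\ell_i}u_i(\infty)^2
\]
for the solution of \eqref{eq:lin} with $\mathbf e=e_0$ and $\Gamma=zz^\top$, for any piecewise continuous $z:\R\to\R^{k+1}$ with $|z|\le R$.

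(i) Fix $h\in(0,1]$ with $C_0h<2\alpha-1$, and apply Lemma \ref{lem:lower} with $L=(d-3)h$.

(ii) Take $h=4\log R$, so that $h>2$. For $1\le i\le k$, set
\[
z(\tau)=
\begin{cases}
R(e_{i-1}+e_i)/\sqrt2&\text{if }-h/2\le\tau-\ell_i<1-h/2,\\
Re_i&\text{if }1-h/2\le\tau-\ell_i<h/2,
\end{cases}
\]
and put $z=0$ at all other times. The entries of $\Gamma$ are nonnegative, so all $u_i$ are nonnegative and nondecreasing.

On the first interval, which has length $1$, we have $m_{i-1}\ge1/2$ and $1/(2R^2)\le m_i\le1/2$. There,
\[
\dot u_i\ge\frac{R^2}{4}\sqrt{m_im_{i-1}}\,(1-m_i)\,u_{i-1}\ge\frac R{16}\,u_{i-1}.
\]
On the second interval, $\dot u_i=\frac12R^2\dot m_iu_i$, and $m_i$ increases by at least $1-(1+e)/R^2\ge1-4/R^2$. Hence
\[
u_i(\ell_i+h/2)\ge\frac R{16}\,e^{R^2/2-2}\,u_{i-1}(\ell_{i-1}+h/2).
\]
Since $u_0(h/2)=1$, $e^{-\ell_k/2}=R^{-2k}$ and $16e^2<120$, the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:typ}}
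If $x\sim\gamma_d$, then $U_t(x)$ has the law of $G+M_t^{1/2}Z$. Thus $\Gamma_{ii}(\tau)$ is distributed as a conditional variance of $Z_i$, and $\E\,\Gamma_{ii}(\tau)\le\E Z_i^2$. The exponent in Lemma \ref{lem:diag} is nonnegative, and its expectation is at most $\sum_i\E Z_i^2\le R^2$. Taking logarithms and expectations proves the claim. \qed

\end{document}
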